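\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand\cst[1]{\mathsf{#1}}
\newcommand\diff{\cst{diff}}
\newcommand\sem[1]{[\![#1]\!]}
\newcommand\ap[3]{#1\langle #2\mathbin{;}#3\rangle}
\newcommand\W{\mathcal{W}}
\newcommand\D{\mathcal{D}}
\newcommand\Gnd{\mathcal{G}}
\newcommand\Sch{\mathcal{P}}
\newcommand\pred{\operatorname{pred}}
\newcommand\CSU{\operatorname{CSU}}
\newcommand\Cong{\mathit{Cong}}
\newcommand\tco{\succ_{\mathsf{tco}}}
\newcommand\sgt{>_{\mathsf{s}}}
\newcommand\sge{\gtrsim_{\mathsf{s}}}
\newcommand\apart{\mathrel{\#}}
\newcommand\Qr{\mathrel{Q}}
\newcommand\Qh{\mathrel{\widehat{Q}}}
\newcommand\case[1]{\par\medskip\noindent\textsc{#1:}\enskip}

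\begin{document}

\title{Orienting Structural Recursion in Lambda-Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No term order that meets the requirements of the original or the optimistic
$\lambda$-superposition calculus can orient the recursive equation of G\"odel's
recursor from left to right. We prove this and show how to overcome it.
Requiring compatibility with contexts at base types only, we construct a
well-founded total order on ground simply typed $\lambda$-terms that extends the
first-order lexicographic path order and orients higher-order structural
recursion over first-order data, including all of System~T. We then give a
superposition calculus for monomorphic clausal higher-order logic that is
refutationally complete for Henkin semantics under the weaker requirement. With
the new order, nonoverlapping structural definitions are saturated as they
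stand, and they can be used for simplification below $\lambda$-binders.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

The $\lambda$-superposition calculus \cite{lamsup,hosup} and its optimistic
variant \cite{optimistic} extend superposition \cite{bg} to higher-order logic.
A term order decides in which direction each equation may be used. In
first-order logic, the lexicographic path order (LPO) orients structurally
recursive definitions from left to right, so that a prover can simply evaluate
with them. One would like the same for higher-order definitions such as
\begin{align}
\cst{map}\;G\;(\cst{cons}\;x\;\mathit{xs})
  &\approx \cst{cons}\;(G\;x)\;(\cst{map}\;G\;\mathit{xs})
  \label{eq:map}\\
\cst{fold}\;G\;z\;(\cst{cons}\;x\;\mathit{xs})
  &\approx G\;x\;(\cst{fold}\;G\;z\;\mathit{xs})
  \label{eq:fold}\\
\cst{rec}\;(\cst{S}\;x)\;z\;G
  &\approx G\;x\;(\cst{rec}\;x\;z\;G)
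  \label{eq:rec}
\end{align}
As long as these equations are not oriented, their right-hand sides, with the
applied variable $G$, take part in inferences.

Bentkamp, Blanchette, and Hetzenberger \cite{orders} designed two orders,
$\lambda$KBO and $\lambda$LPO, to improve the treatment of applied variables.
They observe that neither orients \eqref{eq:map}. Orders from termination
analysis handle such equations \cite{horpo,cpo,ncpo,ampo}, but they do not
provide the totality on ground $\lambda$-terms that superposition needs.
Hirokawa et al.\ \cite{ampo} note a similar gap for $\lambda$-free terms, where
the existing ground-total path orders fail on $\cst{map}$. The closest positive
result we know is that of Bhayat and Reger \cite{skko,combsup}. They give up some
compatibility with contexts to orient the fixed set of combinator equations, and
they obtain a complete calculus for combinatory terms.

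In this work, we show that the failure cannot be repaired by a better order
alone, and that it can be repaired by changing the order and the calculus
together.

First, no ground-total order that has the subterm property and is compatible
with contexts orients \eqref{eq:rec} on natural numbers
(Sect.~\ref{sec:obstruction}). The same holds for \eqref{eq:fold} and
\eqref{eq:map} at suitable types, for \eqref{eq:map} in the presence of a symbol
from lists to elements. The proof applies compatibility to an argument of
functional type.

Second, if compatibility is required only for subterms of base type, a suitable
order exists. We call it the \emph{total closure order}, $\lambda$TCO
(Sects.\ \ref{sec:ground} and~\ref{sec:nonground}). It orients every definition
by lexicographic structural recursion over first-order data, with functional
arguments of arbitrarily high order. Its full variant coincides with LPO on
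ground first-order terms. Its finitary variant, which suffices for any finite
program, is decidable on ground terms. For nonground terms, we give a decidable
syntactic sufficient condition.

Third, the weaker requirement suffices for refutational completeness
(Sects.\ \ref{sec:calculus} and~\ref{sec:completeness}). We prove this for
monomorphic clausal higher-order logic with Henkin semantics, without built-in
Booleans or choice. In the resulting calculus, a nonoverlapping structural
program is saturated, and its equations are simplification rules even when the
redex contains bound variables (Sect.~\ref{sec:programs}). To our knowledge,
this is the first complete superposition calculus for $\lambda$-terms in which
\eqref{eq:map}--\eqref{eq:rec} are oriented.

The order combines the hereditarily monotone functionals of Gandy \cite{gandy}
and van de Pol \cite{vandepol}, which van de Pol and Schwichtenberg \cite{strict}
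applied to System~T, with the computability closure of Blanqui, Jouannaud, and
Okada \cite{idts}. The calculus takes fluid superposition from Bentkamp et al.\
\cite{lamsup} and adapts the extensionality rules of the optimistic calculus
\cite{optimistic}. The main new device in the completeness proof is to identify
two functional arguments of a symbol when no uniformly smaller term
distinguishes them. Howe's method \cite{howe} shows that this yields a Henkin
model.

\section{Preliminaries}
\label{sec:preliminaries}

Tuples are written $\bar a$, and relations apply to them componentwise. We write
$\oplus$ for the natural (Hessenberg) sum of ordinals. It is strictly monotone
in both arguments, and both $\mathbb N$ and the set $\omega_1$ of countable
ordinals are closed under it.

\subsection{Terms}

We consider simple types over countably many base types, a countable signature
$\Sigma$, and countably infinitely many variables of each type. Following
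\cite{optimistic}, for all terms $u,v:\tau\to\upsilon$ we add a symbol
$\diff(u,v):\tau$. Its \emph{parameters} $u,v$ may contain free variables but no
variable that is bound outside them. Substitutions act on parameters. In all
other respects $\diff(u,v)$ is atomic; in particular, $u$ and $v$ are not
subterms of it.

Terms are taken modulo $\alpha\beta\eta$-conversion and are represented by their
$\eta$-long $\beta$-normal forms. Thus a term is either an abstraction
$\lambda x.\,t$ or a \emph{base term} $h\,\bar t$ of base type, whose head $h$ is
a symbol or a variable. We leave $\eta$-expansions implicit. We write
$\ap{h}{\bar u}{\bar s}$ for the base term whose head is the symbol $h$, whose
arguments of functional type are $\bar u$, and whose arguments of base type are
$\bar s$.

A term is \emph{ground} if it has no free variables, not even in parameters.
Every type $\tau$ has a ground term, namely
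$\diff(\lambda x.\,x,\,\lambda x.\,x)$ with $x:\tau$. A term is \emph{plain} if
all its parameters are ground. The plain terms are the ordinary simply typed
terms over the set $\Sigma_{\mathsf g}$ of ground symbols. A substitution is
plain if it maps variables to plain terms.

We use two notions of subterm from \cite{optimistic}. A subterm occurrence is
\emph{green} if it is reached by descending only into arguments of symbols. It
is \emph{orange} if we may also descend into bodies of abstractions and
arguments of bound variables. Both kinds of position survive substitution.

\subsection{Clauses}

A literal is an unordered equation $s\approx t$ or disequation
$s\not\approx t$ between terms of the same type, its \emph{sides}. A clause is a
finite multiset of literals, and $\bot$ is the empty clause. We write $\Gnd(N)$
for the set of ground instances of a clause set $N$.

A \emph{Henkin model} consists of nonempty sets $U_\tau$, where
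$U_{\tau\to\upsilon}$ is a set of functions from $U_\tau$ to $U_\upsilon$, and an
interpretation of the symbols, such that every term has a denotation under every
valuation. Free variables of clauses are read universally.

For $u,v$ of the same type, define the literal $u\apart v$ by recursion on the
type. At base types, it is $u\not\approx v$. At functional types, it is
$u\;\diff(u,v)\apart v\;\diff(u,v)$. Thus $u\apart v$ has the form
$u\,\bar e\not\approx v\,\bar e$ for $\diff$ symbols $\bar e$, and the
construction commutes with substitution.

Given a set $N$ of clauses over $\Sigma$, we obtain $N^\flat$ as follows. Each
literal $u\not\approx v$ is replaced by $u\apart v$. Each literal $u\approx v$ is
replaced by the base-type literal $u\,\bar x\approx v\,\bar x$, with variables
$\bar x$ that occur nowhere else. Except for such input sets $N$, all clauses
below have only literals of base type.

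\subsection{Orders}

\begin{defi}
\label{def:admissible}
A strict order $\succ$ on ground terms is \emph{base-admissible} if the following
hold for all ground terms:
\begin{itemize}
\item[(O1)] $\succ$ is total and well founded;
\item[(O2)] if $s\succ t$ are base terms of the same type, then
  $u[s]\succ u[t]$ for every ground context $u[\;]$;
\item[(O3)] $t\succ s$ for every proper ground subterm $s$ of $t$;
\item[(O4)] $u\succ u\;\diff(v,w)$ whenever the right-hand side is well typed.
\end{itemize}
\end{defi}

These are ground properties of the kind considered in \cite{orders}, except that
(O2) is restricted to base terms $s,t$. The hole in (O2) may lie below binders.
By (O3) and (O4), for ground terms and $\diff$ symbols $\bar e$ we have
\begin{equation}
\label{eq:test}
h\,\bar t\;\succ\;t_i\,\bar e.
\end{equation}

Ground literals $s\approx t$ and $s\not\approx t$ are compared as the multisets
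$\{s,t\}$ and $\{s,s,t,t\}$, and ground clauses as multisets of literals. For
nonground terms, literals, or clauses, $A\succ B$ means that
$A\theta\succ B\theta$ for every grounding substitution $\theta$, and likewise
for $\succeq$. The order \emph{orients} $l\approx r$ if $l\succ r$.

\section{The Obstruction}
\label{sec:obstruction}

The following diagonal argument does not even need well-foundedness.

\begin{thm}
\label{thm:obstruction}
Let $l\approx r$ be an equation over $\Sigma$ of base type $\kappa$. Let $\iota$
be a base type such that $\kappa=\iota$ or $\Sigma$ contains a symbol
$\cst h:\kappa\to\iota$. Let $G:\iota\to\bar\tau\to\iota$ and $x:\iota$ be
variables. Assume that $r$ has a green subterm $G\,x\,\bar t$, and that $l$ has a
green subterm $p$ that contains all occurrences of $G$ in $l$ and no occurrence
of $x$.

Then $l\approx r$ is not oriented by any strict order on ground terms that is
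total on the type of $p$, is compatible with green contexts whose hole has that
type, and makes every term greater than its proper green subterms.
\end{thm}

\begin{proof}
Suppose $\succ$ is such an order and $l\succ r$. By instantiating the other
variables with ground terms, we may assume that only $G$ and $x$ are free. Let
$l'$ be $l$ if $\kappa=\iota$ and $\cst h\;l$ otherwise. Put
\[
L(u,a)=l'\{G\mapsto u,\,x\mapsto a\},
\qquad
p(u)=p\{G\mapsto u\}.
\]
For ground $u$ and $a$, the orientation and the subterm property give
$L(u,a)\succ u\,a\,\bar w$ for some ground $\bar w$. For $b:\iota$, let $K_b$ be
the constant function of $G$'s type with value $b$, and let
$\Omega=\lambda y\,\bar z.\;L(K_y,y)$. For all ground $a,b$, we obtain
\[
L(K_b,a)\succ b
\qquad\text{and}\qquad
L(\Omega,a)\succ L(K_a,a).
\]
Choose a ground term $c:\iota$, and let $a=L(\Omega,c)$. By totality, there are
two cases.

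\case{Case $p(\Omega)\succeq p(K_a)$}
By compatibility, $a=L(\Omega,c)\succeq L(K_a,c)\succ a$.

\case{Case $p(K_a)\succ p(\Omega)$}
By compatibility, $L(K_a,a)\succ L(\Omega,a)\succ L(K_a,a)$.

\medskip\noindent
Both cases contradict irreflexivity.
\end{proof}

The calculi of \cite{lamsup,hosup,optimistic} require ground totality, the green
subterm property, and compatibility with green contexts at all types. Taking
$p=G$ gives the following.

\begin{cor}
\label{cor:obstruction}
Let $x$ and the result of $G$ have the same base type. No order that meets the
requirements of \cite{lamsup}, \cite{hosup}, or \cite{optimistic} orients
\eqref{eq:fold} or \eqref{eq:rec}. If there is a symbol from lists to elements,
such as $\cst{hd}$, no such order orients \eqref{eq:map}.
\end{cor}

The theorem also limits what base-admissible orders can do, because $p$ may be a
base term. They cannot orient
$\cst{call}\;(\cst{box}\;G)\;x\approx G\;x$, where $G:\iota\to\iota$ and
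$\cst{box}\;G$ has base type. This is why our positive results concern data that
do not contain functions.

\section{The Ground Level}
\label{sec:ground}

We interpret terms as monotone functionals over ordinals. The value of
$\cst f\,\bar a$ is chosen above everything that can be built from $\bar a$,
from smaller symbols, and from lexicographically smaller calls of $\cst f$.
Functionals are only partially ordered, but at base types the values are totally
ordered, and this is all that (O2) needs.

\subsection{The Interpretation}

A \emph{scheme} is a base term that contains no symbols, such as
$z_1\,(z_2\,z_3)\,z_4$. We fix a partition of the symbols into \emph{big} and
\emph{small} ones, where all $\diff$ symbols are small. This plays the role of
the watershed of \cite{orders}. We also fix a well-order on the big symbols, the
\emph{precedence}, and a set $\Sch_{\cst f}$ of schemes for each big symbol
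$\cst f$. There are two variants, each with its own set $\mathbf O$ of ordinals:
\begin{itemize}
\item In the \emph{full} variant, $\mathbf O=\omega_1$, and each $\Sch_{\cst f}$
  is the countable set of all schemes.
\item In the \emph{finitary} variant, $\mathbf O=\mathbb N$, each
  $\Sch_{\cst f}$ is finite, and each big symbol has finitely many predecessors.
\end{itemize}

\begin{defi}
Let $\D_\iota=\mathbf O$ for every base type $\iota$. Let $\D_{\tau\to\upsilon}$
be the set of weakly monotone functions from $\D_\tau$ to $\D_\upsilon$, ordered
pointwise by $\le$. For $\tau=\tau_1\to\cdots\to\tau_n\to\iota$, we view the
elements of $\D_\tau$ as $n$-ary functions, and we write $a\ll b$ if
$a(\bar c)<b(\bar c)$ for all $\bar c$. Define the \emph{default element}
$d_\tau\in\D_\tau$ and the monotone \emph{measure}
$\mu:\D_\tau\to\mathbf O$ by simultaneous recursion on $\tau$:
\[
d_\tau(\bar a)=\mu(a_1)\oplus\cdots\oplus\mu(a_n),
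\qquad
\mu(a)=a(d_{\tau_1},\dots,d_{\tau_n}).
\]
\end{defi}

At base types, $d_\iota=0$ and $\mu(a)=a$. Types that differ only in the names of
their base types have the same domain.

\begin{lem}
\label{lem:pred}
For each $a\in\D_\tau$, there is a set $\pred(a)\subseteq\D_\tau$, countable in
the full variant and finite in the finitary variant, such that
\begin{enumerate}
\item $\mu(b)<\mu(a)$ for every $b\in\pred(a)$;
\item if $c\ll a$, then $c\le b$ for some $b\in\pred(a)$;
\item if $a\le a'$ and $b\in\pred(a)$, then $b\le b'$ for some
  $b'\in\pred(a')$.
\end{enumerate}
\end{lem}

\begin{proof}
In the finitary variant, let $\pred(a)$ be empty if $\mu(a)=0$. Otherwise, let it
consist of the function $\bar x\mapsto\max(a(\bar x)-1,0)$. The three claims are
immediate.

In the full variant, let $\bar d$ be the tuple of default arguments, and let
$\pred(a)=\{a^\beta\mid\beta<\mu(a)\}$, where
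\[
a^\beta(\bar x)=
\begin{cases}
\min(a(\bar x),\beta)&\text{if $\bar x\le\bar d$,}\\
a(\bar x)&\text{otherwise.}
\end{cases}
\]
The function $a^\beta$ is monotone because the condition $\bar x\le\bar d$ is
downward closed. We have $\mu(a^\beta)=\beta$, which gives (1). For (2), take
$\beta=\mu(c)$ and note that $c(\bar x)\le\beta$ when $\bar x\le\bar d$. For (3),
use $a^\beta\le(a')^\beta$.
\end{proof}

The domains $\D_\tau$ form a model of the simply typed $\lambda$-calculus. Once
the symbols of a term $t$ are interpreted, $t$ has a value $\sem t_\xi$ under
each valuation $\xi$. This value is invariant under $\beta\eta$-conversion and
monotone in $\xi$. In particular, schemes have values before any symbol is
interpreted.

\begin{defi}
\label{def:interpretation}
A small symbol of type $\tau$ is interpreted as $d_\tau$, whatever its
parameters. For a big symbol $\cst f$ with $n$ arguments, the \emph{generators}
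of $(\cst f,\bar a)$ are
\begin{itemize}
\item[(G1)] all $d_\tau$, and all $\sem{\cst g}$ for big $\cst g$ below $\cst f$;
\item[(G2)] the arguments $a_1,\dots,a_n$;
\item[(G3)] the functions $\bar x\mapsto\sem{\cst f}(a_1,\dots,a_{m-1},b,\bar x)$
  for $1\le m\le n$ and $b\in\pred(a_m)$.
\end{itemize}
Let $B_{\cst f}(\bar a)$ be the supremum of the ordinals $\sem P_\gamma+1$, where
$P\in\Sch_{\cst f}$ and $\gamma$ maps each free variable $z:\tau$ of $P$ to a
generator of $(\cst f,\bar a)$ in $\D_\tau$. Define
\[
\sem{\cst f}(\bar a)=B_{\cst f}(\bar a)\oplus\mu(a_1)\oplus\cdots\oplus\mu(a_n).
\]
\end{defi}

\begin{lem}
\label{lem:well-defined}
The functions $B_{\cst f}$ and $\sem{\cst f}$ are well defined and monotone, with
values in $\mathbf O$.
\end{lem}

\begin{proof}
We use induction on $\cst f$ and a side induction on the \emph{key}
$(\mu(a_1),\dots,\mu(a_n))$ of $\bar a$, ordered lexicographically. If
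$\bar c\le\bar a$, the key of $\bar c$ is at most that of $\bar a$. We show for
each key $k$ that both functions are defined and monotone on the tuples with key
at most $k$.

Let $\bar a$ have key $k$. By Lemma~\ref{lem:pred}(1), the functions in (G3) apply
$\sem{\cst f}$ only to tuples with smaller keys. By the side induction
hypothesis, they are defined and monotone, so they belong to the respective
domains. The supremum ranges over a countable set in the full variant and over a
finite set in the finitary variant. Hence it lies in $\mathbf O$.

Both functions are now defined on all tuples with key $k$. Let
$\bar c\le\bar a$. Every generator of $(\cst f,\bar c)$ is bounded by a generator
of $(\cst f,\bar a)$. This is clear for (G1) and (G2). For (G3), it follows from
Lemma~\ref{lem:pred}(3) and the side induction hypothesis. Since
$\sem P_\gamma$ is monotone in $\gamma$, we get
$B_{\cst f}(\bar c)\le B_{\cst f}(\bar a)$, and therefore
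$\sem{\cst f}(\bar c)\le\sem{\cst f}(\bar a)$.
\end{proof}

Since parameters are ignored, the usual substitution lemma holds for all terms:
$\sem{t\sigma}_\xi$ is the value of $t$ under $x\mapsto\sem{x\sigma}_\xi$.

\subsection{The Order}

Let $\delta$ be the valuation that maps each variable to the default element of
its type. The \emph{weight} of a term is $\W(t)=\mu(\sem t_\delta)$. By the
definitions,
\begin{equation}
\label{eq:weight}
\W(\lambda x.\,t)=\W(t),
\qquad
\W(h\,t_1\cdots t_n)=B\oplus\W(t_1)\oplus\cdots\oplus\W(t_n),
\end{equation}
where $B=B_h(\sem{\bar t}_\delta)$ if $h$ is a big symbol and $B=0$ otherwise.

The \emph{code} of a ground term is its normal form written in prefix notation
with De Bruijn indices. It is a word whose letters are typed binders
$\lambda_\tau$, indices, and ground symbols, and it determines the term. We fix
an enumeration of this countable alphabet. Codes are compared first by length
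and then lexicographically, which is a well-order.

\begin{defi}
The order \emph{$\lambda$TCO} is defined on ground terms by $s\tco t$ if
$\W(s)>\W(t)$, or $\W(s)=\W(t)$ and the code of $s$ is greater than that of $t$.
\end{defi}

\begin{rem}
Treating $\diff(u,v)$ as a single letter matters. The orders of \cite{orders}, as
defined in the version of October 2025, compare parameters recursively. Let
$u_0=\lambda x.\,x$ and $u_{k+1}=\lambda x.\,\diff(u_k,u_k)$, with $x$ of base
type. Under the hypotheses used there to obtain (O4), we have $u_0\succ u_1$, and
the recursive comparison then gives $u_k\succ u_{k+1}$ for all $k$. We therefore
do not use those orders to break ties.
\end{rem}

For plain terms $s,t$ of the same type, write $s\sqsupset t$ if
$\sem s_\xi\ge\sem t_\xi$ for all $\xi$ and $\W(s)>\W(t)$.

\begin{lem}
\label{lem:strict}
The relation $\sqsupset$ is transitive, and on ground terms it is contained in
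$\tco$. If $s\sqsupset t$, then $\lambda x.\,s\sqsupset\lambda x.\,t$ and
$h\,\bar u\,s\,\bar v\sqsupset h\,\bar u\,t\,\bar v$ for every plain base term
$h\,\bar u\,s\,\bar v$.
\end{lem}

\begin{proof}
The first two claims hold by definition. The inequalities between values follow
from monotonicity. Those between weights follow from \eqref{eq:weight}, because
$B_h$ is monotone and $\oplus$ is strictly monotone.
\end{proof}

\begin{thm}
\label{thm:admissible}
Both variants of $\lambda$TCO are base-admissible.
\end{thm}

\begin{proof}
For (O1), the order is a lexicographic combination of two well-orders, and
distinct terms have distinct codes.

For (O2), let $s\tco t$ be base terms of the same type. The weight of a ground
base term is its value. If $\W(s)>\W(t)$, then $s\sqsupset t$, and
Lemma~\ref{lem:strict} applies. Otherwise, $s$ and $t$ have the same value, so
$u[s]$ and $u[t]$ have the same weight. Their codes differ in that a factor is
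replaced by a smaller word, which makes the whole code smaller.

For (O3), a proper subterm has a shorter code and, by \eqref{eq:weight}, no
greater weight.

For (O4), the two terms have the same weight, because $\diff(v,w)$ denotes a
default element. The code of $u\;\diff(v,w)$ arises from that of $u$ by deleting
the first binder and replacing its indices by the letter $\diff(v,w)$. It is one
letter shorter.
\end{proof}

\begin{thm}
\label{thm:decidable}
The finitary variant is decidable on ground terms, provided that the signature,
its partition, and the enumeration of the alphabet are computable and that
$\Sch_{\cst f}$ and the predecessors of $\cst f$ can be computed from $\cst f$.
\end{thm}

\begin{proof}
It suffices to compute weights. Define \emph{realizers} by induction on types.
At a base type, a number realizes itself. A number $e$ realizes
$a\in\D_{\tau\to\upsilon}$ if the $e$th partial recursive function maps every
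realizer of any $b\in\D_\tau$ to a realizer of $a(b)$. From realizers for the
values of the symbols and free variables of a term, we can compute a realizer for
the value of the term. By induction on types, we can compute realizers of
$d_\tau$, of $\mu$, and of the decrement used in Lemma~\ref{lem:pred}.

By the recursion theorem, there is a program $E$ that behaves as follows on a big
symbol $\cst f$ and realizers of $\bar a$. It constructs realizers for the
finitely many generators in the domains that $\Sch_{\cst f}$ needs. For
$\sem{\cst g}$ and for (G3), it uses curried calls to $E$ itself. It then
evaluates the finite supremum and the sum in
Definition~\ref{def:interpretation}. By the induction of
Lemma~\ref{lem:well-defined}, $E$ halts with the result $\sem{\cst f}(\bar a)$:
the induction hypotheses say exactly that the constructed numbers realize the
generators. Hence all weights are computable.
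\end{proof}

\section{The Nonground Level}
\label{sec:nonground}

Weights are far too large to compute in a prover. We now give syntactic rules
that establish comparisons without evaluating anything. The set $X$ of local
variables is used as in the computability path order \cite{cpo}.

\begin{defi}
\label{def:syntactic}
The relations $s\sgt t$, $s\sge t$, and $s\rhd_X t$ are defined by mutual
induction. In the last one, $s=\cst f\,\bar s$ is a base term with a big head,
and $X$ is a finite set of variables that are not free in $s$.
\begin{enumerate}
\item $\lambda x.\,s\sgt\lambda x.\,t$ if $s\sgt t$, and
  $\lambda x.\,s\sge\lambda x.\,t$ if $s\sge t$.
\item $s\sge t$ if $s\sgt t$. For base terms with the same head,
  $h\,\bar s\sge h\,\bar t$ if $\bar s\sge\bar t$.
\item $s\sgt t$ if $t$ is a base term and $s\rhd_\emptyset t$.
\item $s\rhd_X\lambda x.\,t$ if $s\rhd_{X\cup\{x\}}t$, where $x$ is fresh.
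\item $s\rhd_X h\,t_1\cdots t_k$ for a base term $h\,t_1\cdots t_k$ if there is an
  $m\in\{0,\dots,k\}$ such that $s\rhd_X t_j$ for all $j>m$ and one of the
  following holds, where $p=h\,t_1\cdots t_m$:
  \begin{enumerate}
  \item $m=0$, and $h$ is a variable in $X$, a small symbol, or a big symbol
    below $\cst f$;
  \item no variable of $X$ is free in $p$, and $s_i\sge p$ for some $i$;
  \item no variable of $X$ is free in $p$, $h=\cst f$, $m\ge1$,
    $s_j\sge t_j$ for all $j<m$, and $s_m\sgt t_m$.
  \end{enumerate}
\end{enumerate}
\end{defi}

The relation $\sge$ is reflexive. All three relations are decidable if the
partition and the precedence are. Indeed, apart from the passage from $\sge$ to
$\sgt$ to $\rhd_\emptyset$, each premise has a smaller left term, or the same
left term and a smaller right term.

\begin{thm}
\label{thm:syntactic}
From a derivation of $s\sgt t$, one can compute finitely many pairs
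$(\cst f,P)$ with the following property. If $P\in\Sch_{\cst f}$ for each of
them, then $\sem t_\xi\ll\sem s_\xi$ for every valuation $\xi$. In that case,
$\W(s\sigma)>\W(t\sigma)$ for every substitution $\sigma$, and in particular
$s\tco t$.
\end{thm}

When the condition holds, we say that the order \emph{covers} $s\sgt t$. The full
variant covers every derivable comparison.

\begin{proof}
We prove three claims by induction on the derivation. The first is the stated
inequality for $\sgt$. The second is that $s\sge t$ implies
$\sem t_\xi\le\sem s_\xi$. The third concerns $\cst f\,\bar s\rhd_X t$. It says
that there is a symbol-free term $P$ of $t$'s type, determined by the derivation,
whose free variables lie in $X$ or in a tuple $\bar z$ of new variables, such
that the following holds. For every $\xi$, there are generators $\bar g$ of
$(\cst f,\sem{\bar s}_\xi)$ with
\[
\sem t_{\xi'}\le\sem P_{\xi'[\bar z\mapsto\bar g]}
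\qquad\text{for all $\xi'$ that agree with $\xi$ outside $X$.}
\]

\case{Rules 1, 2}
These follow from the pointwise definition of the orders and the monotonicity of
all elements of the domains.

\case{Rule 3}
Here $P$ is a scheme, and we record the pair $(\cst f,P)$. With
$\bar a=\sem{\bar s}_\xi$, we get
$\sem t_\xi\le\sem P_{\bar z\mapsto\bar g}<B_{\cst f}(\bar a)\le\sem s_\xi$.

\case{Rule 4}
Take $\lambda x.\,P$, where $P$ is given by the induction hypothesis. This works
because the generators do not depend on the value of $x$.

\case{Rule 5}
Let $P_{m+1},\dots,P_k$ be given by the induction hypothesis, with disjoint new
variables. If $h\in X$, take $h\,P_{m+1}\cdots P_k$. Otherwise, take
$z\,P_{m+1}\cdots P_k$ for a new variable $z$. Then
$\sem p_{\xi'}=\sem p_\xi$, and by monotonicity it suffices to find a generator
that bounds $\sem p_\xi$. Under (a), this value is itself a generator by (G1).
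Under (b), it is bounded by $\sem{s_i}_\xi$, a generator by (G2). Under (c), we
have $\sem{t_j}_\xi\le\sem{s_j}_\xi$ for $j<m$ and
$\sem{t_m}_\xi\ll\sem{s_m}_\xi$. Lemma~\ref{lem:pred}(2) and the monotonicity of
$\sem{\cst f}$ then provide a generator of the form (G3).

\medskip\noindent
The claim about weights follows from the substitution lemma.
\end{proof}

\begin{thm}
\label{thm:lpo}
On ground first-order terms built from big symbols, the full variant coincides
with the left-to-right LPO induced by the precedence.
\end{thm}

\begin{proof}
By induction on the definition of LPO, every LPO comparison is derivable for
$\sgt$ by rules 3 and~5. The subterm case uses 5(b) with $m=k$, the precedence
case uses 5(a), and the lexicographic case uses 5(c). By
Theorem~\ref{thm:syntactic}, LPO is contained in $\tco$. Since LPO is total on
these terms, the two orders coincide.
\end{proof}

We turn to recursive definitions. Assume that some symbols of $\Sigma$ are
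designated as \emph{constructors}, and that all arguments of constructors have
base type.

\begin{defi}
\label{def:program}
A \emph{structural equation} is a base-type equation
$\cst f\,p_1\cdots p_n\approx r$, all of whose symbols are big, such that
\begin{enumerate}
\item $\cst f$ is not a constructor, and each $p_i$ is a variable of any type or
  is built from constructors and variables of base type;
\item no free variable occurs twice on the left, and every free variable of $r$
  occurs on the left;
\item every symbol of $r$ other than $\cst f$ is below $\cst f$;
\item for every subterm $\cst f\,\bar t$ of $r$, there is an $m$ such that
  $t_j=p_j$ for all $j<m$ and $t_m$ is a proper subterm of the constructor term
  $p_m$.
\end{enumerate}
A \emph{structural program} is a set of structural equations in which no two
distinct equations have unifiable left-hand sides, after renaming apart.
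\end{defi}

Recursive calls may be nested and may occur below binders. Beyond these
conditions, there is no restriction on their arguments after position $m$, or on
the arguments to which functional variables are applied.

\begin{thm}
\label{thm:orient}
Every structural equation $l\approx r$ satisfies $l\sgt r$. Hence the full
variant orients every structural program. Every finite structural program is
also covered and oriented by a finitary variant, which is decidable on ground
terms if the signature is computable.
\end{thm}

\begin{proof}
Let $l=\cst f\,\bar p$. By rules 2, 3, and 5(b), a constructor term is greater
with respect to $\sgt$ than each of its proper subterms. We show $l\rhd_X t$ for
every subterm $t$ of $r$ by induction on $t$, where $X$ consists of the variables
bound above $t$.

For abstractions, use rule~4. If the head of $t$ is in $X$ or is a symbol other
than $\cst f$, use 5(a). If the head is a free variable of $r$, it is some $p_i$
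or a subterm of a constructor term $p_i$, so 5(b) applies with $m=0$. If the head
is $\cst f$, use 5(c) with the $m$ of condition~(4). Finally, rule~3 gives
$l\sgt r$.

For a finite program, make all symbols that do not occur in it small, and collect
the finitely many schemes given by Theorem~\ref{thm:syntactic}.
Theorem~\ref{thm:decidable} gives decidability.
\end{proof}

\section{The Calculus}
\label{sec:calculus}

In this section and the next, $\succ$ is an arbitrary base-admissible order.
Replacing a functional argument by a smaller one may now make a term larger. The
calculus therefore rewrites only base terms, and it exchanges functional
arguments by rewriting the base term directly above them.

\subsection{Inference Rules}

We fix a function that selects some negative literals, possibly none, in each
clause. We write $\CSU(s,t)$ for a complete set of unifiers: every unifier of $s$
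and $t$ is an instance of one of its members on the variables of the inference.
Premises are renamed apart.

A literal $L$ of $C$ is \emph{eligible} for $\sigma$ if it is selected, or if
nothing is selected in $C$ and no other literal $K$ of $C$ satisfies
$K\sigma\succ L\sigma$. \emph{Strictly eligible} is defined in the same way with
$\succeq$. A green base subterm of a side $s$ of a literal, with opposite side
$s'$, is \emph{eligible} for $\sigma$ if $s\sigma\not\preceq s'\sigma$ and the
literal is eligible, strictly so if it is positive.

\begin{defi}
Let $u$ be a green base subterm of a clause $C$.
\begin{itemize}
\item It is \emph{fluid} if it is a variable applied to at least one argument, or
  a variable that also occurs in a parameter in $C$.
\item It is \emph{generic} if it is an entire side of a literal, it is greater
  than every other side in $C$, and it has the form $\ap{h}{\bar F}{\bar s}$ for
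  distinct variables $\bar F$ that occur neither in $\bar s$ nor in a parameter
  in $C$.
\end{itemize}
\end{defi}

Let $h$ be a symbol with at least one functional argument, either from $\Sigma$
or of the form $\diff(Z,Z')$. With distinct variables throughout, put
\[
\Cong_h\;=\;\textstyle\bigvee_i X_i\apart Y_i\;\lor\;
\ap{h}{\bar X}{\bar z}\approx\ap{h}{\bar Y}{\bar z}.
\]
These clauses are not added to the problem. They serve only to state the rule
\textsc{FluidExt}.

\begin{defi}
The calculus has the following rules. The rightmost premise is the \emph{main}
premise. In $C[u]$, the term $u$ is a green base subterm that is eligible for
$\sigma$.
\begin{gather*}
\frac{D'\lor t\approx t'\qquad C[u]}{(D'\lor C[t'])\sigma}\;\textsc{Sup}
\qquad
\frac{D'\lor t\approx t'\qquad C[u]}{(D'\lor C[z\,t'])\sigma}\;\textsc{FluidSup}
\\[1ex]
\frac{C'\lor u\not\approx u'}{C'\sigma}\;\textsc{ERes}
\qquad
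\frac{C'\lor u'\approx v'\lor u\approx v}
     {(C'\lor v\not\approx v'\lor u\approx v')\sigma}\;\textsc{EFact}
\\[1ex]
\frac{C[\ap{h}{\bar v}{\bar s}]}
     {\bigvee_i v_i\apart Y_i\;\lor\;C[\ap{h}{\bar Y}{\bar s}]}\;\textsc{Ext}
\end{gather*}
\begin{itemize}
\item In \textsc{Sup}, $u$ is headed by a symbol and $\sigma\in\CSU(t,u)$. In
  \textsc{FluidSup}, $u$ is fluid, $z$ is a fresh variable, and
  $\sigma\in\CSU(z\,t,u)$. In both, $t\approx t'$ is strictly eligible for
  $\sigma$ and $t\sigma\not\preceq t'\sigma$.
\item In \textsc{ERes} and \textsc{EFact}, $\sigma\in\CSU(u,u')$ and the last
  literal of the premise is eligible for $\sigma$. In \textsc{EFact}, moreover,
  $u\sigma\not\preceq v\sigma$.
\item In \textsc{Ext}, $\sigma$ is the identity, $\bar v$ is nonempty, the
  variables $\bar Y$ are fresh, and $\ap{h}{\bar v}{\bar s}$ is not generic.
\item \textsc{FluidExt} is \textsc{FluidSup} with a fresh copy of some $\Cong_h$
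  in place of the left premise and $t=\ap{h}{\bar X}{\bar z}$. No ordering or
  eligibility condition is imposed on $\Cong_h$.
\end{itemize}
\end{defi}

On first-order clauses, only the familiar rules \textsc{Sup}, \textsc{ERes}, and
\textsc{EFact} apply. A prover may check the side conditions with any sound
approximation of the nonground order. Doing so only adds inferences.

\subsection{Redundancy}

\begin{defi}
\label{def:observation}
Let $h$ be a ground symbol, let $\bar s$ be ground base arguments for it, and let
$\bar X$ be distinct variables for its functional arguments. An
\emph{observation} of $(h,\bar s)$ is a plain base term $T$ with free variables
among $\bar X$ such that
\[
T(\bar w)\prec\ap{h}{\bar w}{\bar s}\qquad\text{for all ground $\bar w$,}
\]
where $T(\bar w)=T\{\bar X\mapsto\bar w\}$. An \emph{observational congruence} is
a type-preserving equivalence relation $\sim$ on ground base terms such that
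\begin{itemize}
\item[(C1)] if $\bar s\sim\bar s'$, then
  $\ap{h}{\bar u}{\bar s}\sim\ap{h}{\bar u}{\bar s'}$;
\item[(C2)] if $T(\bar u)\sim T(\bar v)$ for every observation $T$ of
  $(h,\bar s)$, then $\ap{h}{\bar u}{\bar s}\sim\ap{h}{\bar v}{\bar s}$.
\end{itemize}
\end{defi}

By \eqref{eq:test}, every base term $X_i\,\bar e$ with ground $\diff$ symbols
$\bar e$ is an observation. So is the right-hand side of an oriented structural
equation once its base variables are instantiated. The former justify
\textsc{Ext}, and the latter let us omit \textsc{Ext} on generic terms.

An observational congruence gives each ground clause a truth value. We write
$M\models E$ if every observational congruence that satisfies the ground clauses
$M$ satisfies $E$.

\begin{defi}
Let $\Gnd(N)_{\prec C}$ be the set of clauses in $\Gnd(N)$ smaller than $C$.
A clause $C$ is \emph{redundant} with respect to $N$ if
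$\Gnd(N)_{\prec C\theta}\models C\theta$ for every grounding $\theta$. An
inference with main premise $C$, substitution $\sigma$, and conclusion $E$ is
\emph{redundant} with respect to $N$ if
$\Gnd(N)_{\prec C\sigma\rho}\models E\rho$ for every grounding $\rho$ such that
$E\rho\prec C\sigma\rho$. The set $N$ is \emph{saturated} if all inferences from
$N$ are redundant with respect to $N$.

A \emph{derivation} is a sequence $N_0,N_1,\dots$ with two properties. Each
clause in $N_{i+1}\setminus N_i$ is the conclusion of an inference from $N_i$ or
has all its ground instances entailed by $\Gnd(N_i)$. Each clause in
$N_i\setminus N_{i+1}$ is redundant with respect to $N_{i+1}$. The derivation is
\emph{fair} if every inference from $N_\infty=\bigcup_i\bigcap_{j\ge i}N_j$ is
redundant with respect to some $N_i$.
\end{defi}

An inference is redundant once its conclusion is present, so fairness can be
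achieved by eventually performing every inference.

\section{Refutational Completeness}
\label{sec:completeness}

We first show that every observational congruence comes from a Henkin model. We
then construct an observational congruence from a saturated set.

\subsection{From Congruences to Henkin Models}

Let $Q$ be a reflexive, transitive, type-preserving relation on plain base terms
that is closed under plain substitutions. Adapting Howe \cite{howe} to normal
forms, we define $\widehat Q$ inductively on plain terms:
\begin{itemize}
\item $\lambda x.\,s\Qh\lambda x.\,t$ if $s\Qh t$;
\item $h\,\bar s\Qh t$ for base terms if $\bar s\Qh\bar s'$ and
  $h\,\bar s'\Qr t$ for some $\bar s'$, where $h$ is any head.
\end{itemize}
The relation $\widehat Q$ is reflexive, and $\bar s\Qh\bar s'$ implies
$h\,\bar s\Qh h\,\bar s'$. Moreover, $s\Qh t\Qr t'$ implies $s\Qh t'$, so that
$Q\subseteq\widehat Q$.

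\begin{lem}
\label{lem:howe-subst}
If $s\Qh t$ and $u\Qh u'$, where $u$ has the type of $x$, then
$s\{x\mapsto u\}\Qh t\{x\mapsto u'\}$.
\end{lem}

\begin{proof}
Let $\sigma=\{x\mapsto u\}$ and $\sigma'=\{x\mapsto u'\}$. We use induction on the
type of $x$ and a side induction on the derivation of $s\Qh t$. For abstractions,
choose the bound variable fresh and apply the side induction hypothesis.

Now let $s=h\,\bar s$ with $\bar s\Qh\bar s'$ and $h\,\bar s'\Qr t$. The side
induction hypothesis gives $\bar s\sigma\Qh\bar s'\sigma'$, and closure of $Q$
under substitution gives $(h\,\bar s')\sigma'\Qr t\sigma'$. If $h\ne x$, we are
done. If $h=x$, write $u=\lambda\bar y.\,b$ and $u'=\lambda\bar y.\,b'$ with
fresh $\bar y$ and base terms $b\Qh b'$. The types of $\bar y$ are smaller than
that of $x$. Applying the main induction hypothesis to each $y_i$ in turn yields
\[
s\sigma=b\{\bar y\mapsto\bar s\sigma\}
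\;\Qh\;b'\{\bar y\mapsto\bar s'\sigma'\}
=(x\,\bar s')\sigma'
\;\Qr\;t\sigma'.\qedhere
\]
\end{proof}

In particular, if $h\,\bar s\Qh t$ holds between ground terms, the intermediate
terms $\bar s'$ can be chosen ground, by instantiating their free variables.

\begin{lem}
\label{lem:howe}
Let $\sim$ be an observational congruence, and let $s=h\,\bar s$ be a ground base
term. Assume
\[
s_1\sim t_1\quad\text{for all ground base terms with $s_0\Qh s_1\Qr t_1$ and
$s_0\prec s$.}\tag{$*$}
\]
Then $s\sim h\,\bar s'$ for all ground $\bar s'$ such that $\bar s\Qh\bar s'$.
\end{lem}

\begin{proof}
We use induction on $s$ along $\prec$, noting that smaller terms inherit $(*)$.

We first claim that $s_0\Qh t$ implies $s_0\sim t$ for ground base terms with
$s_0\prec s$. Write $s_0=g\,\bar q$, and choose ground $\bar q'$ with
$\bar q\Qh\bar q'$ and $g\,\bar q'\Qr t$. The induction hypothesis gives
$s_0\sim g\,\bar q'$. Since $s_0\Qh g\,\bar q'$, assumption $(*)$ gives
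$g\,\bar q'\sim t$. This proves the claim.

Now write $s=\ap{h}{\bar u}{\bar r}$ and $h\,\bar s'=\ap{h}{\bar u'}{\bar r'}$.
For every observation $T$ of $(h,\bar r)$, we have $T(\bar u)\prec s$ by
definition and $T(\bar u)\Qh T(\bar u')$ by Lemma~\ref{lem:howe-subst}. The claim
gives $T(\bar u)\sim T(\bar u')$, so $s\sim\ap{h}{\bar u'}{\bar r}$ by (C2). By
(O3), the claim also gives $\bar r\sim\bar r'$, and (C1) completes the proof.
\end{proof}

\begin{lem}
\label{lem:henkin}
For every observational congruence $\sim$, there is a Henkin model over
$\Sigma_{\mathsf g}$ in which every element is denoted by a ground term and in
which ground base terms $s,t$ of the same type have the same denotation if and
only if $s\sim t$.
\end{lem}

\begin{proof}
Let $s\Qr t$ mean that $s\theta\sim t\theta$ for every grounding $\theta$. Then
$(*)$ holds trivially. By Lemma~\ref{lem:howe}, $s\Qh t$ implies $s\sim t$ for
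ground base terms.

Extend $\sim$ to ground functional terms: $u\sim v$ if $u\,\bar w\sim v\,\bar w$
for all full tuples $\bar w$ of ground arguments. If $u\sim v$, the bodies of $u$
and $v$ are related by $Q$, so $u\Qh v$. Let $T$ be a plain term with at most the
free variable $x$. By Lemma~\ref{lem:howe-subst},
$(T\,\bar w)\{x\mapsto u\}\Qh(T\,\bar w)\{x\mapsto v\}$ for all full tuples
$\bar w$ of ground arguments. Hence
\begin{equation}
\label{eq:congruence}
u\sim v\quad\text{implies}\quad T\{x\mapsto u\}\sim T\{x\mapsto v\}.
\end{equation}

Let $U_\tau$ be the set of classes $[u]$ of ground terms of type $\tau$. The
application $[w][u]=[w\,u]$ is well defined, by the definition of $\sim$ in $w$
and by \eqref{eq:congruence} in $u$. A class $[w]$ is determined by the function
$[u]\mapsto[w\,u]$, and we identify the two. Under the valuation
$x\mapsto[x\theta]$, assign to a plain term $T$ the value $[T\theta]$. By
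\eqref{eq:congruence}, this does not depend on the representatives. It satisfies
the defining equations of denotations, since
$((\lambda x.\,T)\theta)\,u=T(\theta[x\mapsto u])$.
\end{proof}

\subsection{The Candidate Congruence}

We extend the construction of Bachmair and Ganzinger \cite{bg} by a second kind
of rewrite rule. Let $N$ be a clause set. For each clause in $\Gnd(N)$, fix a
clause of $N$ and a substitution that yield it, and let it inherit that clause's
selected literals.

We define a set $R$ of rules $t\to t'$ between ground base terms with
$t\succ t'$, applied at green positions. This is first-order ground rewriting if
each $\ap{h}{\bar u}{\cdot}$ is read as a function symbol. The definition is by
induction on the left-hand side $t$. Let $R_t$ be the set of rules whose
left-hand sides are smaller than $t$. If $t$ is reducible by $R_t$, it receives
no rule.

Otherwise, let $t=\ap{h}{\bar v}{\bar s}$. A \emph{candidate} for $t$ is a clause
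$D'\lor t\approx t'$ in $\Gnd(N)$ without selected literals such that
$t\succ t'$, the literal $t\approx t'$ is greater than every literal of $D'$, and
$D'$ is false under $R_t\cup\{t\to t'\}$. Here an equation is true under a
rewrite system if its sides have the same normal form.
\begin{itemize}
\item[(R1)] Suppose there is a term $\ap{h}{\bar u}{\bar s}\prec t$ such that
  $T(\bar u)\approx T(\bar v)$ is true under $R_t$ for every observation $T$ of
  $(h,\bar s)$. Add the rule from $t$ to the least such term.
\item[(R2)] Otherwise, if $t$ has a candidate, add $t\to t'$ for the least
  candidate $D'\lor t\approx t'$.
\end{itemize}

All the rewrite systems mentioned terminate by (O1) and (O2). By construction and
(O3), they have no overlaps, so they are confluent. The normalization of a term
$s$ uses only rules whose left-hand sides are at most $s$. Hence terms smaller
than $t$ have the same normal forms under $R_t$ and $R$. Let $s\sim_R s'$ mean
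that $s$ and $s'$ have the same $R$-normal form.

\begin{lem}
\label{lem:candidate}
The relation $\sim_R$ is an observational congruence.
\end{lem}

\begin{proof}
Condition (C1) is clear. For (C2), assume $T(\bar u)\sim_R T(\bar v)$ for all
observations of $(h,\bar s)$, and let $\bar n$ be the normal forms of $\bar s$. By
(O2), every observation of $(h,\bar n)$ is one of $(h,\bar s)$. Let $S$ be the set
of ground terms $\ap{h}{\bar w}{\bar n}$ such that $T(\bar w)\sim_R T(\bar u)$ for
all observations $T$ of $(h,\bar n)$. It contains both $\ap{h}{\bar u}{\bar n}$
and $\ap{h}{\bar v}{\bar n}$.

Let $t\in S$ be other than the least element of $S$. Since $\bar n$ is in normal
form, $t$ is irreducible by $R_t$. All terms compared in (R1) are smaller than
$t$, so the test there agrees with $\sim_R$. Thus (R1) rewrites $t$ to the least
element of $S$. All elements of $S$ are therefore equivalent, and (C1) gives
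$\ap{h}{\bar u}{\bar s}\sim_R\ap{h}{\bar v}{\bar s}$.
\end{proof}

\begin{lem}
\label{lem:witness}
Every rule $t\to t'$ of $R$ has a \emph{witness}: a ground clause
$D'\lor t\approx t'$ in which all literals of $D'$ are false under $R$ and smaller
than $t\approx t'$. For \textup{(R1)}, the witness is an instance of some
$\Cong_h$ in which all sides of $D'$ are smaller than $t$. For \textup{(R2)}, it
is the least candidate for $t$.
\end{lem}

\begin{proof}
For (R1), take $D'=\bigvee_i v_i\apart u_i$. The sides of $v_i\apart u_i$ are
$T(\bar v)$ and $T(\bar u)$ for an observation $T=X_i\,\bar e$. They are
therefore equivalent and smaller than $t$. For (R2), all sides in the candidate
are at most $t$, so they have the same normal forms under $R$ and
$R_t\cup\{t\to t'\}$.
\end{proof}

\begin{thm}
\label{thm:static}
If $N$ is saturated and $\bot\notin N$, then $\sim_R$ satisfies $\Gnd(N)$.
\end{thm}

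\begin{proof}
Suppose not. Let $C=C_0\theta$ be the least false clause of $\Gnd(N)$, where
$C_0\in N$ and $\theta$ are the clause and substitution fixed above.

It suffices to find an inference from $N$ with main premise $C_0$, substitution
$\sigma$, and conclusion $E_0$, together with a grounding $\rho$, such that
$C_0\sigma\rho=C$ and $E_0\rho$ is false and smaller than $C$. Indeed, saturation
then gives $\Gnd(N)_{\prec C}\models E_0\rho$, which contradicts the minimality of
$C$ and Lemma~\ref{lem:candidate}. Below, we check that $\theta$, suitably
extended, is a unifier that meets the side conditions. It then factors as
$\sigma\rho$ with $\sigma$ in the complete set, and the side conditions hold for
$\sigma$ by the definition of the nonground order.

Let $L$ be a selected literal of $C$ if there is one, and a maximal literal
otherwise. Let $s\succeq s'$ be its sides.

\case{Case 1}
$L$ is negative and $s=s'$. Then \textsc{ERes} yields $C$ without $L$, which is
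false and smaller.

\case{Case 2}
$L$ is positive and $C=C'\lor s\approx s''\lor L$ with $s''\sim_R s'$. Since $L$
is false and maximal, $s\succ s'\succeq s''$. Then \textsc{EFact} yields
$C'\lor s'\not\approx s''\lor s\approx s''$, which is false and smaller.

\case{Case 3}
Neither of the above applies. Then $s\succ s'$, and if $L$ is positive, it is
greater than all other literals of $C$. We claim that $s$ has a green subterm $t$
with a rule $t\to t'$ in $R$ whose witness $D'\lor t\approx t'$ has only literals
smaller than $L$ in $D'$.

If $L$ is negative, then $s\sim_R s'$, so $s$ is reducible. Any applicable rule
will do, since $(t\approx t')\prec L$. If $L$ is positive and $s$ is reducible by
$R_s$, any applicable rule of $R_s$ will do, since $t\prec s$.

It remains to consider a positive $L$ with $s$ irreducible by $R_s$. We show that
$C$ is a candidate for $s$. Its literals with both sides smaller than $s$ are
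false under $R_s\cup\{s\to s'\}$, because they are false under $R$. Its other
literals besides $L$ have the form $s\approx s''$ with $s''\prec s'$. These are
false under $R_s\cup\{s\to s'\}$, because Case~2 does not apply. Hence $s$
receives a rule $s\to t'$. If this happens by (R1), all sides of $D'$ are smaller
than $s$. If it happens by (R2), the witness is at most $C$, so
$(s\approx t')\preceq L$. The claim follows.

The clause $E=D'\lor C[t']$ is false. By the claim and (O2), it is smaller than
$C$. Follow the position of $t$ in $C_0$ until it is reached or a term headed by
a variable is met. This gives a green base subterm $u$ of $C_0$, eligible for
$\theta$, such that $t$ is a green subterm of $u\theta$. The witness is an
instance of a clause of $N$ or of some $\Cong_h$, and we extend $\theta$
accordingly.

\case{Subcase 3a}
$u$ is fluid. Let $z\theta=\lambda x.\,(u\theta)[x]$, where $x$ replaces the
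occurrence of $t$. Then \textsc{FluidSup} or \textsc{FluidExt} yields $E$.

\case{Subcase 3b}
$u$ is a variable $x$ that occurs in no parameter of $C_0$. Let
$\theta'=\theta[x\mapsto(x\theta)[t']]$. Instantiating all variables of $C_0$
except $x$ gives a clause with plain sides in which $x$ occurs. Since $x$ has base
type, $C_0\theta'\prec C$ by (O2). By \eqref{eq:congruence}, $C_0\theta'$ is
false. This contradicts the minimality of $C$.

\case{Subcase 3c}
$u$ is headed by a symbol, so that $u\theta=t$. If the rule comes from (R2),
\textsc{Sup} yields $E$. If it comes from (R1) and $u$ is not generic,
\textsc{Ext} yields $E$.

Finally, let the rule come from (R1), with $u=\ap{h}{\bar F}{\bar r}$ generic and
$t'=\ap{h\theta}{\bar w}{\bar r\theta}$. Let
$\theta'=\theta[\bar F\mapsto\bar w]$, so that $u\theta'=t'$. Consider any other
side $q$ in $C_0$, and let $T$ result from $q$ by applying $\theta$ to all
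variables except $\bar F$. The variables $\bar F$ occur neither in parameters nor
in $\bar r$, and $u\succ q$. Hence $T$ is an observation of
$(h\theta,\bar r\theta)$. By (R1), $q\theta\sim_R q\theta'$. Thus $C_0\theta'$ is
false. All its sides are at most $t'$, and $t'\prec t$, so $C_0\theta'\prec C$.
This again contradicts the minimality of $C$.
\end{proof}

\begin{thm}[Soundness and completeness]
\label{thm:complete}
Let $\succ$ be base-admissible, let $N$ be a set of clauses over $\Sigma$, and let
$N_0,N_1,\dots$ be a fair derivation with $N_0=N^\flat$. Then $N$ has no Henkin
model if and only if $\bot\in N_i$ for some $i$.
\end{thm}

\begin{proof}
Suppose $N$ has a Henkin model. Extend it to $\Sigma_{\mathsf g}$ by induction on
the nesting of parameters. If $u$ and $v$ denote different functions, let
$\diff(u,v)$ denote an argument at which they differ; otherwise, choose its
denotation arbitrarily. Then a ground literal $u\apart v$ is true exactly when $u$
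and $v$ have different denotations. Hence all ground instances of $N^\flat$ and of
each $\Cong_h$ are true. Equality of denotations is an observational congruence,
where (C2) holds because the terms $X_i\,\bar e$ are observations. Entailed
clauses are therefore true. Each ground instance of the conclusion of an inference
follows by equality reasoning from ground instances of the premises and of the
clauses $\Cong_h$. By induction, every $\Gnd(N_i)$ is true, so $\bot\notin N_i$.

Conversely, suppose $\bot$ is never derived. Every clause
$C\in\bigcup_i\Gnd(N_i)$ is entailed by the clauses of $\Gnd(N_\infty)$ that are
at most $C$. This follows by induction on $C$: either $C\in\Gnd(N_\infty)$, or $C$
is an instance of a deleted clause and is entailed by smaller clauses of some
$\Gnd(N_j)$. By fairness, $N_\infty$ is therefore saturated. By
Theorem~\ref{thm:static}, some observational congruence satisfies
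$\Gnd(N_\infty)$, and hence $\Gnd(N^\flat)$. Take the Henkin model given by
Lemma~\ref{lem:henkin}.

If a clause $C\in N$ were false in it under some valuation, a ground instance
$C\theta$ would be false. For each positive literal $u\approx v$ of $C\theta$,
choose ground arguments at which $u$ and $v$ differ. For each negative literal
$u\not\approx v$, the literal $u\apart v$ is false as well. This gives a false
clause in $\Gnd(N^\flat)$, a contradiction.
\end{proof}

\section{Reasoning with Programs}
\label{sec:programs}

We now instantiate the calculus with $\lambda$TCO, as
Theorem~\ref{thm:admissible} allows. A structural program then needs no
inferences with itself.

\begin{thm}
\label{thm:saturated}
A structural program is saturated with respect to the full variant of
$\lambda$TCO, and with respect to any finitary variant that covers its equations.
\end{thm}

\begin{proof}
The rules \textsc{ERes} and \textsc{EFact} do not apply to positive unit clauses.
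By Theorem~\ref{thm:orient}, only left-hand sides take part in the other rules.
These contain no fluid subterms, which excludes \textsc{FluidSup} and
\textsc{FluidExt}. The only green base subterm of a left-hand side that can have
functional arguments is the left-hand side itself. It is generic, which excludes
\textsc{Ext}.

A left-hand side does not unify with a term headed by a constructor or with
another equation's left-hand side. So \textsc{Sup} applies only between two copies
of the same equation, at the root. Any unifier identifies corresponding variables
of the two copies. The conclusion thus has the form $r\sigma\approx r\sigma$, and
the inference is redundant.
\end{proof}

Rewriting below a binder needs an argument. Semantically, it uses an instance of
the equation for every value of the bound variable, and these instances need not
be smaller than the rewritten clause. Condition (C2) lets us do with the smaller
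ones.

\begin{thm}
\label{thm:simplify}
Let $l\approx r$ be a base-type equation over $\Sigma$ such that the chosen variant
of $\lambda$TCO covers $l\sgt r$. Let $l\sigma$ be a proper orange subterm of a
side $s$ in a clause $C$. The terms in the range of $\sigma$ may contain, outside
parameters, variables that are bound above this position. Let $C'$ result from
$C$ by replacing this subterm by $r\sigma$. Then $C$ is redundant with respect to
$\{C',\,l\approx r\}$, and $\Gnd(\{C,\,l\approx r\})$ entails every ground instance
of $C'$. Hence a derivation may replace $C$ by $C'$ in the presence of
$l\approx r$.
\end{thm}

\begin{proof}
Let $Q$ be the reflexive transitive closure, on plain base terms, of the set of
pairs $(l\rho,r\rho)$ with $\rho$ plain. It is closed under plain substitutions.
By Theorem~\ref{thm:syntactic}, $l\rho\sqsupset r\rho$. By
Lemma~\ref{lem:strict} and induction, both $Q$ and $\widehat Q$ are contained in
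the reflexive closure of $\sqsupset$.

Let $s'$ be the rewritten side, and let $\theta$ be grounding. Since orange
positions survive substitution, $s'\theta$ arises from $s\theta$ by replacing a
proper subterm $l\rho$ by $r\rho$, with $\rho$ plain. Hence
$s\theta\sqsupset s'\theta$ and $C'\theta\prec C\theta$. Moreover,
$s\theta=h\,\bar s$ and $s'\theta=h\,\bar s'$ with $\bar s\Qh\bar s'$.

Let $M$ be the set of ground instances of $l\approx r$ whose left-hand side is
smaller than $s\theta$. All of them are smaller than $C\theta$. Let $\sim$ be an
observational congruence that satisfies $M$. We verify condition $(*)$ of
Lemma~\ref{lem:howe} for $s\theta$. Let $s_0\Qh s_1\Qr t_1$ be ground, with
$s_0\prec s\theta$. Then $s_1\preceq s_0$. There is a chain of instances of
$l\approx r$ from $s_1$ to $t_1$, which we can make ground by instantiation. The
chain is decreasing, so all its steps belong to $M$. Thus $s_1\sim t_1$.

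Lemma~\ref{lem:howe} now gives $s\theta\sim s'\theta$. So $C\theta$ and $C'\theta$
entail each other given $M$, which proves both claims.
\end{proof}

If $l\sigma$ is an entire side, the replacement is justified as in first-order
superposition whenever $(l\approx r)\sigma\prec C$. This always holds when the
rewritten literal is negative.

\section{Examples}
\label{sec:examples}

\begin{exa}
Equations \eqref{eq:map}--\eqref{eq:rec} are structural when lists have elements
of base type and the defined symbols are above the constructors. For
\eqref{eq:map}, the proof of Theorem~\ref{thm:syntactic} produces the scheme
$z_1\,(z_2\,z_3)\,z_4$. The four generators are the value of $\cst{cons}$, the
first argument, the second argument (which bounds $x$), and a call of $\cst{map}$
on a predecessor of the second argument.
\end{exa}

\begin{exa}
For every type $\tau=\bar\upsilon\to\cst{nat}$, System~T has the equations
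\begin{align*}
\cst{rec}_\tau\;\cst 0\;Z\;G\;\bar y&\approx Z\;\bar y,\\
\cst{rec}_\tau\;(\cst S\;x)\;Z\;G\;\bar y
  &\approx G\;x\;(\lambda\bar w.\;\cst{rec}_\tau\;x\;Z\;G\;\bar w)\;\bar y.
\end{align*}
Together they form a structural program. A single instance of the full variant
orients all of them, and the whole set is saturated.
\end{exa}

\begin{exa}
Rule 5(c) also allows a decrease in a functional argument. With $\cst D$ above the
other symbols, all of them big, the full variant orients the differentiation rule
\[
\cst D\;(\lambda x.\;\cst{sin}\;(F\;x))\;y\;\approx\;
\cst{times}\;(\cst{cos}\;(F\;y))\;(\cst D\;F\;y).
\]
Indeed, $\lambda x.\;\cst{sin}\;(F\;x)\sgt F$. This handles $F\;y$ by 5(b) and the
recursive call by 5(c).
\end{exa}

\begin{exa}
Let $\cst{sum}:(\iota\to\iota)\to\iota$ and $\cst g:\iota\to\iota$ be
uninterpreted. Consider \eqref{eq:map}, the equation
$\cst{hd}\;(\cst{cons}\;x\;\mathit{xs})\approx x$, and the goal
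\[
\cst{sum}\;(\lambda x.\;\cst{hd}\;(\cst{map}\;\cst g\;(\cst{cons}\;x\;\cst{nil})))
\not\approx\cst{sum}\;\cst g.
\]
Two applications of Theorem~\ref{thm:simplify} replace the goal by
$\cst{sum}\;\cst g\not\approx\cst{sum}\;\cst g$, and \textsc{ERes} derives $\bot$.
By Corollary~\ref{cor:obstruction}, no order for the calculi of
\cite{lamsup,hosup,optimistic} orients \eqref{eq:map} over this signature.
\end{exa}

\section{Conclusion}

Totality and compatibility with contexts at functional types, together with the
subterm property, prevent the orientation of higher-order recursion. Restricting
compatibility to base types removes the obstacle for structural recursion over
first-order data, and superposition can be made complete with the restricted
orders.

Our results concern monomorphic clausal logic. Built-in Booleans, polymorphism,
and the unification constraints of the optimistic calculus remain to be added,
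and the calculus has not been implemented. We also leave open whether the full
variant of $\lambda$TCO is decidable on ground terms, and whether some efficiently
decidable base-admissible order orients System~T.

\end{document}
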